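\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Z{\mathbb Z}
\def\N{\mathbb N}
\def\T{\mathbb T}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\title{Discontinuous phase transition for infinite systems\\
of spiking neurons with a firing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the leaky spiking neurons of Ferrari, Galves, Grigorescu and
L\"ocherbach when a neuron needs $\theta\ge2$ inputs in order to fire. The reset
that follows a spike then destroys attractiveness. Fix $\theta\ge 2$, take a
regular tree of sufficiently large degree, and start with all neurons at
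threshold. We prove that there is a single critical leak rate $\gamma_c$. The
firing rate decays exponentially if $\gamma>\gamma_c$, and it stays bounded away
from zero if $\gamma\le\gamma_c$, the critical value included. The transition is
therefore discontinuous. We find the large degree asymptotics of $\gamma_c$ and
of the jump. We also prove discontinuity at the largest leak rate that sustains
activity, though not uniqueness of the transition, on Cayley graphs under
spectral conditions, and for all thresholds $2\le\theta<\Delta$ on trees of large
degree $\Delta$.
\end{abstract}

\section{Introduction}
This article concerns the way in which activity disappears from an infinite
network of spiking neurons as the leak increases. We show that a firing threshold
can make it disappear by a jump.

In words, the model is the following. Each neuron has an integer membrane
potential and spikes at a rate $\varphi$ that depends on this potential. A spike
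empties the neuron and adds one unit to each of its neighbors. Each neuron is
also emptied at rate $\gamma$ by leaks, which transmit nothing. This is the
continuous time version, due to \citet{FGGL}, of the model of \citet{GL}.

\citet{FGGL} proved that there is a critical leak rate on $\Z$ when
$\varphi(k)=1_{\{k\ge1\}}$. A single input then saturates a neuron. The process
is additive and has a dual, and it is monotone in $\gamma$. \citet{Andre} proved
metastability for the same rate function, and \citet{Nas} found two transitions
for it on trees. Sharpness for a general class of additive systems is proved by
\citet{CS}.

A neuron that has to integrate several inputs is expected to behave differently.
In the mean-field analysis of \citet{Bro}, a threshold makes the transition
discontinuous. Other rate functions have been simulated on lattices by
\citet{RNA}. The obstacle to a rigorous treatment is the reset. If
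$\varphi(k)=1_{\{k\ge2\}}$, a neuron with potential $2$ can spike and fall below
a copy of itself that had potential $1$. The process is not attractive, and it is
not even clear that activity at one leak rate implies activity at smaller ones.

Our main result, Theorem~\ref{th:1}, settles both the uniqueness and the order of
the transition on regular trees of large degree. It covers every fixed threshold
$\theta\ge2$ and a class of saturating rate functions. Theorem~\ref{th:2} extends
the discontinuity to Cayley graphs that satisfy spectral conditions, and to
thresholds comparable with the degree. We know of no earlier proof of a
discontinuous transition for this model on a graph of bounded degree.

The closest results concern the threshold contact process on trees and random
regular graphs; see \citet{FS} and \citet{CD}. We follow these papers in deducing
a jump from the extinction of sparse activity. Their process is attractive, and
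one occupied neighbor never causes a birth, whereas here one neighbor can drive a
neuron by firing repeatedly. For Gibbs measures, \citet{BC} showed how to
transfer a mean-field discontinuity to a spatial model. As \citet{Dur} points
out, their method requires reversibility.

The proof has two parts. First, a spectral inequality shows that the law of a
single potential solves the mean-field equations up to a small error, and that
sparse activity dies out. This gives the jump and confines all transitions to a
narrow window. Second, we prove monotonicity in $\gamma$ inside this window. We
derive an exact renewal equation for the derivative of the firing rate with
respect to the leak. Its kernel is not known to be positive, but it is close
enough to a positive kernel of mass one to determine the sign of the solution.
This part is in the spirit of the cavity method, and of the use of lace
expansions to prove monotonicity by \citet{HH}.

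Section~\ref{s:def} contains the definitions and the results.
Section~\ref{s:mf} treats the law of a single potential. The renewal equation is
derived in Section~\ref{s:back}, and Theorem~\ref{th:1} is proved in
Section~\ref{s:proof}. Section~\ref{s:large} discusses thresholds of arbitrary
size and completes the proof of Theorem~\ref{th:2}.

\section{Definitions and main results}\label{s:def}
The neurons are the vertices of an infinite connected Cayley graph of degree
$\Delta$, with vertex set $I$ and origin $o$. Let $A$ be the adjacency operator,
let $\Lambda$ be its norm on $\ell^2(I)$, and put $\lambda=\Lambda/\Delta$. The
$\Delta$-regular tree is a Cayley graph, with $\Lambda=2\sqrt{\Delta-1}$.

The rate function $\varphi:\N\to[0,1]$ is nondecreasing, with $\varphi(0)=0$ and
$\varphi(m)=1$ for some integer $m$. Each neuron carries a Poisson process of
\emph{leaks}, of rate $\gamma\ge0$, and a Poisson process of \emph{rings}, of
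rate $1$. Each ring has a mark, uniform on $[0,1]$. All these objects are
independent.

At a leak of $i$, the potential $X_i$ is set to $0$. A ring of $i$ at time $t$ is
a \emph{spike} if its mark is at most $\varphi(X_i(t-))$. In that case $X_i$ is
set to $0$, and the potential of each neighbor of $i$ increases by $1$. Capping
the potentials at $m$ does not change the spikes, and we do so. The initial
configuration is $X_i(0)=m$ for all $i$. The \emph{firing rate} is
\[ r(t)=\E\,\varphi(X_o(t)). \]

\begin{defin}
The system, or its leak rate, is \emph{active} if $\inf_{t\ge0}r(t)>0$. It is
\emph{silent} if $r(t)$ tends to $0$ exponentially fast.
\end{defin}

In a silent system each neuron spikes finitely often, almost surely. In an active
system, the number of spikes of a neuron during $[n,n+1]$ has mean bounded below
and second moment bounded above. So each neuron spikes infinitely often with
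positive probability. These are the two alternatives in Theorem~1 of
\citet{FGGL}. In an active system, time averages also produce an invariant
measure with positive firing rate.

A neuron that receives Poisson inputs at rate $s$ and leaks at rate $1$ has, if
we ignore its own spikes, the stationary firing rate
\[ F(s)=\sum_{k=1}^m\bigl(\varphi(k)-\varphi(k-1)\bigr)\Bigl(\frac{s}{1+s}\Bigr)^k. \]

\begin{ass}\label{ass}
The function $F(s)/s$ attains its supremum $g_*$ over $(0,\infty)$ at a unique
point $s_*$, and $g_*>\varphi(1)$. We write $u_*=F(s_*)=g_*s_*$.
\end{ass}

\begin{rem}
The \emph{threshold function} $\varphi(k)=1_{\{k\ge\theta\}}$, with $m=\theta$,
satisfies Assumption~\ref{ass} for every integer $\theta\ge2$. In this case
\[ s_*=\theta-1,\qquad g_*=\frac{(\theta-1)^{\theta-1}}{\theta^\theta},\qquad
u_*=\Bigl(1-\frac1\theta\Bigr)^{\theta}. \]
The assumption fails for $\theta=1$.
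\end{rem}

\begin{theo}\label{th:1}
Let $\varphi$ satisfy Assumption~\ref{ass}. There is $\Delta_0(\varphi)$ such
that, on the regular tree of degree $\Delta\ge\Delta_0(\varphi)$, there exists
$\gamma_c\in(0,\infty)$ for which the system is
\[ \text{active if }\gamma\le\gamma_c,\qquad\text{silent if }\gamma>\gamma_c. \]
As $\Delta\to\infty$ we have $\gamma_c/\Delta\to g_*$, and the values of
$\liminf_{t}r(t)$ and $\limsup_{t}r(t)$ at $\gamma=\gamma_c$ both tend to
$u_*>0$.
\end{theo}

For threshold $2$, for example, the long-run firing rate drops from about $1/4$
to zero at $\gamma_c\sim\Delta/4$.

\begin{theo}\label{th:2}
In each of the following cases there is a largest active leak rate
$\gamma_c\in(0,\infty)$, every $\gamma>\gamma_c$ is silent, and all sufficiently
small leak rates are active.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass} holds and $\lambda\le\lambda_0(\varphi)$, for a
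suitable $\lambda_0(\varphi)>0$.
\item[(ii)] $\varphi(k)=1_{\{k\ge\theta\}}$ and
$\Lambda<\theta<\Delta+1-\Lambda/2$. On the regular tree it suffices that
$2\sqrt{\Delta-1}<\theta<\Delta$.
\item[(iii)] $\varphi(k)=1_{\{k\ge\theta\}}$, $2\le\theta\le\Lambda$ and
$\lambda\le\lambda_1$, where $\lambda_1>0$ is an absolute constant.
\end{enumerate}
\end{theo}

\begin{rem}
On trees of large degree, (ii) and (iii) together cover all thresholds
$2\le\theta<\Delta$. Case (ii) already applies to $\Delta=6$, $\theta=5$. Every
finitely generated nonamenable group has Cayley graphs with arbitrarily small
$\lambda$ \citep{Thom}. Theorem~\ref{th:2} does not assert that every
$\gamma<\gamma_c$ is active. Neither theorem applies to $\Z^d$, where
$\lambda=1$.
\end{rem}

\section{The law of a single potential}\label{s:mf}
A \emph{field} is a family $f=(f_i)_{i\in I}$ of square integrable random
variables, obtained from i.i.d.\ data at the vertices by a rule that commutes
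with the group action. Put $\|f\|^2=\E f_o^2$. Potentials and spike counts are
fields. The next inequality is known, see \citet{LN}, and we recall its proof.

\begin{lem}\label{l:spec}
Every field satisfies $\Var (Af)_o\le\Lambda^2\Var f_o$. Consequently, with
$p=\P(f_o\ne0)$,
\begin{equation}\label{e:sparse}
\|Af\|\le(\Lambda+\Delta\sqrt p)\,\|f\|,
\end{equation}
and if $f$ takes values in $\{0,1\}$, then
\begin{equation}\label{e:set}
\E[f_o(Af)_o]\le(\Lambda+\Delta p)\,p .
\end{equation}
\end{lem}

\begin{proof}
By approximation we may assume that $f_o$ is centered and depends on finitely
many vertices. The covariance of $f$ then has finite range, so
$\|A^nf\|^2\le C\sum_iA^n(o,i)^2\le C\Lambda^{2n}$. The operator $A$ is
self-adjoint on fields. Hence $\|Af\|/\|f\|\le(\|A^nf\|/\|f\|)^{1/n}$, and we let
$n\to\infty$. For the two consequences, separate the mean of $f$ and use
$|\E f_o|\le\sqrt p\,\|f\|$.
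\end{proof}

\emph{From here to the end of Section~\ref{s:proof}, time is measured in units of
$1/\Delta$.} Rings then have rate $\eps=1/\Delta$ and leaks have rate
$g=\gamma/\Delta$.

Put $q_k(t)=\P(X_o(t)\ge k)$, so that $q_0=1$ and
$r=\sum_{k=1}^m(\varphi(k)-\varphi(k-1))q_k$. With
$J=\eps\sum_{j\sim o}\varphi(X_j)$ we have, for $1\le k\le m$,
\begin{equation}\label{e:q}
q_k'=\E[J;X_o=k-1]-gq_k-\eps\,\E[\varphi(X_o);X_o\ge k].
\end{equation}
Lemma~\ref{l:spec} gives $\Var J\le\lambda^2$. Since $\E J=r$ and
$\eps\le\lambda$,
\begin{equation}\label{e:mf}
\bigl|q_k'-r(q_{k-1}-q_k)+gq_k\bigr|\le2\lambda .
\end{equation}
We also have
\begin{equation}\label{e:basic}
r\le q_1,\qquad q_1'\le r-gq_1,\qquad r'\ge-(g+\eps)r .
\end{equation}
In particular every $g>1$ is silent. Note also that $g_*\le1$.

\begin{lem}\label{l:dich}
Let $g_0\in(0,1]$ and $p>0$. Suppose that, for every $g\in[g_0,2]$, the system is
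silent as soon as $q_1(t)<p$ for some $t$. Then there is $r_0=r_0(g_0,p)>0$ such
that each $g\in[g_0,2]$ either is silent or satisfies $r(t)\ge r_0$ for all $t$.
If some $g\ge g_0$ is active, then there is a largest active value, and all
larger values are silent.
\end{lem}

\begin{proof}
Choose $T$ with $e^{-g_0T}<p/2$, and let $r_0=e^{-3T}\min\{1,p/(2T)\}$. Suppose
that $r(t)<r_0$. By \eqref{e:basic} we have $t>T$, and $r\le e^{3T}r_0$ on
$[t-T,t]$. Hence $q_1(t)\le e^{-g_0T}+Te^{3T}r_0<p$, and the system is silent.

The active values in $[g_0,2]$ are therefore those with $r(t)\ge r_0$ for all
$t$. They form a closed set, because $r(t)$ is continuous in $g$ for fixed $t$.
\end{proof}

Under Assumption~\ref{ass} we fix $g_0\in(\varphi(1),g_*)$. The following
proposition contains case (i) of Theorem~\ref{th:2}.

\begin{prop}\label{p:mf}
Let Assumption~\ref{ass} hold. For every $\eta>0$ there are $\eta'\in(0,\eta)$,
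$T_0<\infty$ and $\lambda_0>0$ such that, if $\lambda\le\lambda_0$:
\begin{enumerate}
\item[(a)] every $g\le g_*-\eta'$ is active;
\item[(b)] there is a largest active value $g_c$, it satisfies
$|g_c-g_*|\le\eta'$, and every $g>g_c$ is silent;
\item[(c)] if $|g-g_*|\le\eta'$ and $t\ge T_0$, then $r(t)\le u_*+\eta$, and if
in addition $g$ is active, then $r(t)\ge u_*-\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: sparse activity dies.} Let $g\ge g_0$ and $a=g_0-\varphi(1)$. We
have $r\le\varphi(1)q_1+q_2$. By \eqref{e:q}, and by \eqref{e:set} applied to
$1_{\{X_i\ge1\}}$,
\[ q_1'\le-aq_1+q_2,\qquad q_2'\le(q_1+\lambda)q_1-g_0q_2 . \]
Put $H=q_1+2q_2/g_0$. If $\lambda$ and $H$ are at most $ag_0/8$, then
$H'\le-aq_1/2-q_2$, so $H$ decays exponentially from then on. Since
$H\le(1+2/g_0)q_1$, Lemma~\ref{l:dich} applies, with $r_0$ independent of the
graph.

\emph{Step 2: the limit equation.} Let $g\ge g_*$, and let
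$1=q_0\ge q_1\ge\dots\ge q_m\ge0$ solve
\begin{equation}\label{e:lim}
q_k'=r(q_{k-1}-q_k)-gq_k\qquad\text{for all }t\in\mathbb R .
\end{equation}
We claim that $r\le u_*$, and that $\inf r>0$ forces $g=g_*$ and $r\equiv u_*$.

Put $q^u_k=(u/(u+g))^k$. On a time interval where $r\le u$, the difference
$y=q-q^u$ satisfies
\[ y_k'\le uy_{k-1}-(u+g)y_k,\qquad y_0=0 . \]
So $\max_ky_k^+$ decays at rate at least $g$ there. It follows that $q\le q^u$
for $u=\sup r$. It also follows that both $u=\sup r$ and
$u=\limsup_{t\to\infty}r$ satisfy $u\le F(u/g)$. By Assumption~\ref{ass}, this
inequality means that $u=0$ or $(g,u)=(g_*,u_*)$.

It remains to consider $g=g_*$, with $q\le q^{u_*}$ and $r(t_0)<u_*$ for some
$t_0$. Any coordinate with $q_k(t_0)=q^{u_*}_k$ has $q_k'(t_0)<0$. So, shortly
after $t_0$, we have $q\le q^u$ for some $u\in(0,u_*)$. This bound persists while
$r\le u$, and it gives $r\le F(u/g_*)<u$. Hence it persists forever. Therefore
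$\limsup r<u_*$, which forces $r\to0$. The claim follows.

\emph{Step 3: proof of (c).} Take any sequence of systems with $\lambda\to0$ and
$g\to g_*$, and shift them by times tending to infinity. The functions $q_k$ are
uniformly Lipschitz, so by \eqref{e:mf} a subsequence converges locally uniformly
to a solution of \eqref{e:lim}. If the systems are active, the limit satisfies
$r\ge r_0$. Step 2 now yields (c) for some $\eta'$, $T_0$ and $\lambda_0$. We may
take $\eta'<\min\{\eta,g_*-g_0\}$.

\emph{Step 4: proof of (a) and (b).} Put $g_1=g_*-\eta'$ and $u=g_1s_*<u_*$. Let
$g\le g_1$ and $y_k=q_k-(u/(u+g_1))^k$, so that $y_k(0)\ge0$. As long as
$r\ge u$, inequality \eqref{e:mf} gives
\[ y_k'\ge uy_{k-1}-(u+g_1)y_k-2\lambda . \]
Hence $y_k\ge-2\lambda/g_1$ and $r\ge u_*-2\lambda/g_1$. For small $\lambda$ this
exceeds $u$, so $r$ never reaches $u$. This proves (a).

Lemma~\ref{l:dich} now provides $g_c\ge g_1$. If $g_c>g_*+\eta'$ along a sequence
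with $\lambda\to0$, the limit procedure of Step 3 would give a solution of
\eqref{e:lim} with $g>g_*$ and $r\ge r_0$. This contradicts Step 2.
\end{proof}

\begin{rem}
Step 1 also applies to i.i.d.\ initial potentials. Thus for $g_0\le g\le g_c$ the
system is bistable: the saturated configuration stays active, while a
sufficiently sparse i.i.d.\ configuration becomes silent.
\end{rem}

\section{An auxiliary backward process and a renewal equation}\label{s:back}
In this section and the next, the graph is the regular tree, Assumption~\ref{ass}
holds, $\Delta$ is large and $g\in(g_0,2]$. The letter $\delta$ denotes a
quantity, which may change from line to line, that tends to $0$ as
$\Delta\to\infty$, uniformly in $g$ and in the time variables.

Delete one edge at $o$ and let $\T$ be the component of $o$. This is a rooted
tree in which each vertex has $b=\Delta-1$ children. For the system on $\T$, put
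\[ \rho(t)=\E\,\varphi(X_o(t)),\qquad D(t)=-\frac{\partial}{\partial g}\rho(t). \]

Split the leaks into \emph{basic} leaks of rate $g_0$ and \emph{extra} leaks of
rate $g-g_0$. The ring times and the basic leaks form the \emph{skeleton}.

Fix $t$. On $\T$ or on the full tree, we define sets $\zeta_v$, $0\le v\le t$, by
reading the skeleton backwards from time $t$ to time $t-v$. Start from
$\zeta_0=\{o\}$. Remove a vertex at each of its basic leaks. Call a ring of $y$
\emph{relevant} if $y$ has a neighbor in $\zeta$ at that moment, and in that case
add $y$ to $\zeta$. We say that this ring \emph{crosses} each edge $\{x,y\}$ with
$x\in\zeta$. The size of $\zeta_v$ is dominated by a Yule process of rate $1$, so
$\int_0^t|\zeta_v|\,dv$ has all moments.

In forward time, a vertex enters $\zeta$ only at a leak, hence with potential
$0$. While it is in $\zeta$, all rings of its neighbors are relevant. This gives
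the following property.
\begin{itemize}
\item[($*$)] The potentials of the vertices in $\zeta$, and the outcomes of the
relevant rings, are affected only by events at vertices in $\zeta$ and by
relevant rings along the edges that they cross. This remains true, with the same
$\zeta$, if we change marks, delete edges, or insert leaks or unit inputs at
given points.
\end{itemize}

\begin{lem}\label{l:back}
Put $z=g_0^2\Delta/64$ and $\kappa=g_0/8$. Let $o=x_0,x_1,\dots,x_n$ be a
self-avoiding path, with $n\ge0$, and let $R$ be the number of relevant rings at
its vertices. For large $\Delta$, uniformly in $n$ and $t$,
\[ \E z^R\le2,\qquad \P(x\in\zeta_v)\le e^{-4\kappa v}\quad\text{for all }x,v. \]
\end{lem}

\begin{proof}
Let $\beta=g_0/4$, and let $w_x=\beta^k$ if $x$ is at distance $k$ from the path.
Let $z_y=z$ on the path and $z_y=1$ elsewhere. Write $R_v$ for the part of $R$
counted up to $v$. The drift of $z^{R_v}\prod_{x\in\zeta_v}(1+w_x)$, divided by
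its value, is at most
\[ \sum_{x\in\zeta_v}\Bigl[\eps\sum_{y\sim x}\bigl(z_y(1+w_y)-1\bigr)
-\frac{g_0w_x}{2}\Bigr]. \]
The first term in the bracket is at most $4\eps z+\beta$ if $k=0$, at most
$2\eps z+\beta^2$ if $k=1$, and at most $\eps\beta^{k-1}+\beta^{k+1}$ if $k\ge2$.
For large $\Delta$, each of these is at most $g_0\beta^k/2$. So the process is a
supermartingale started from $2$, which proves the first bound.

Comparison with a branching random walk gives
\[ \P(x\in\zeta_v)\le e^{-g_0v}e^{\eps vA}(o,x)\le e^{-(g_0-\lambda)v}, \]
and $\lambda\le g_0/2$ for large $\Delta$.
\end{proof}

Apply the lemma on the full tree, to the path formed by the deleted edge. By
($*$),
\begin{equation}\label{e:close}
|r(t)-\rho(t)|\le\P(R\ge1)\le2/z\qquad\text{for all }t .
\end{equation}

We now work on $\T$. Let $G$ be a function of the rings, marks and leaks. Let
$G^{x}$ be its value when all rings of $x$ are suppressed. Let $G^{x,s}$ be its
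value when they are suppressed and $x$ is forced to spike once, at time $s$. Put
\[ \nabla_{x,s}G=G^{x,s}-G^{x},\qquad
\nabla^\dag_{x,s}G=G-(G\text{ with a leak of $x$ inserted at time $s$}). \]
Let $f=\varphi(X_o(t))$, let $x_1$ be a child of $o$, and define
\[ \hat S(t)=\int_0^t\E\,\nabla^\dag_{o,s}f^{o}\,ds,\qquad
\hat K(t,s)=\E\,\nabla_{x_1,s}f^{o}. \]
In $f^o$ the root never spikes, and only counts inputs from independent subtrees.
Hence both expectations lie in $[0,e^{-g(t-s)}]$.

\begin{prop}\label{p:ren}
The derivative $D$ exists, is continuous in $t$, and satisfies
\begin{equation}\label{e:ren}
D(t)=S(t)+\int_0^tK(t,s)D(s)\,ds,
\end{equation}
where
\[ |S(t)-\hat S(t)|\le\delta\min\{t,1\},\qquad
|K(t,s)-\hat K(t,s)|\le\delta e^{-\kappa(t-s)} . \]
\end{prop}

\begin{proof}
Fix a ray $o=x_0,x_1,x_2,\dots$, and let $\T_n$ be the subtree of $\T$ rooted at
$x_n$. Let $\Sigma_n$ be the set of spike times of $x_n$ in $[0,t]$ when $\T_n$
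evolves in isolation. This point process has mean density $\eps\rho(s)$. Define
\begin{equation}\label{e:G}
G_0=f,\qquad
G_n=G_{n-1}-G_{n-1}^{x_n}-\sum_{s\in\Sigma_n}\nabla_{x_n,s}G_{n-1}.
\end{equation}
Thus $G_n$ is the error made in $G_{n-1}$ by treating the spikes of $x_n$ one at
a time and ignoring feedback into $\T_n$.

\emph{Step 1: a pathwise bound.} Let $R$ be as in Lemma~\ref{l:back} for the path
$x_0,\dots,x_n$. We claim that
\begin{equation}\label{e:path}
|G_n|\le4^R\,1_{\{R\ge3n/2\}},
\end{equation}
whatever the marks, the extra leaks, and any inserted leaks or inputs.

Fix the skeleton. Suppressing a ring amounts to giving it the mark $2$, and
forcing it amounts to giving it the mark $0$. So \eqref{e:G} only involves
changes of marks. Let $N_i$ be the number of rings that cross the edge
$e_i=\{x_{i-1},x_i\}$.

By induction, $G_{i-1}$ is a function of finitely many variables of two kinds:
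the value of $f$, and the outcome of a relevant ring at some $x_j$ with $j<i$.
Each variable is evaluated in a system obtained by changing marks at
$x_1,\dots,x_{i-1}$ and deleting some of the edges $e_1,\dots,e_{i-1}$. By ($*$),
such a variable depends on $\T_i$ only through the outcomes of the rings of $x_i$
that cross $e_i$. So only these rings contribute to the sum defining $G_i$. This
carries the induction forward. It also shows that
\[ \sup|G_i|\le(2+2N_i)\sup|G_{i-1}|, \]
where the suprema are over the marks.

Next we show that $G_i$ vanishes for all marks if $N_i\le1$. This is clear if
$N_i=0$. If $N_i=1$, the crossing is a ring of $x_i$, at some time $s$, and no
ring of $x_{i-1}$ occurs while $x_i\in\zeta$. By ($*$), in each of the systems
above, this ring is a spike if and only if $s\in\Sigma_i$. Hence $G_{i-1}$ equals
$G_{i-1}^{x_i,s}$ if $s\in\Sigma_i$, and equals $G_{i-1}^{x_i}$ otherwise. In
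both cases $G_i=0$, and then all later $G_n$ vanish too.

We may thus assume that $N_i\ge2$ for $1\le i\le n$. A ring crosses at most two
edges of the path. For each $i\ge1$, the latest relevant ring of $x_i$ crosses
only one, because $\zeta$ has not yet entered $\T_i$ when it is read. Hence
\[ 2n\le\sum_{i=1}^nN_i\le2R-n . \]
This gives $R\ge3n/2$ and $\prod_i(2+2N_i)\le2^{n+\sum_iN_i}\le4^R$, which proves
\eqref{e:path}.

Since $4^{4/3}\le8\le z$, H\"older's inequality and Lemma~\ref{l:back} give, for
every random variable $Y\ge0$,
\begin{equation}\label{e:holder}
\E\bigl[4^R1_{\{R\ge3n/2\}}Y\bigr]\le2\,(8/z)^{9n/8}\,(\E Y^4)^{1/4}.
\end{equation}
The exponent $9/8$ exceeds $1$, so $b\,(8/z)^{9/8}\to0$ as $\Delta\to\infty$.

\emph{Step 2: the expansion.} Let $\partial_n$ denote minus the derivative with
respect to a common leak rate inside $\T_n$, the other rates being fixed. Given
the skeleton, $G_n$ is bounded and depends on the extra leaks only in a set of
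total length $\int_0^t|\zeta_v|dv$. The Margulis--Russo formula for Poisson
processes \citep[Chapter 19]{LP} and dominated convergence therefore give
\begin{equation}\label{e:russo}
a_n:=\partial_n\E G_n=\sum_{y\in\T_n}\int_0^t\E\,\nabla^\dag_{y,s}G_n\,ds .
\end{equation}
In particular $D(t)=a_0$ exists. The same formula applies to $\rho'(t)$, which is
the mean of a bounded local function. Hence $D$ is locally Lipschitz.

The $b$ children of $x_n$ play symmetric roles in $G_n$, so
\[ a_n=\int_0^t\E\,\nabla^\dag_{x_n,s}G_n\,ds+b\,\partial_{n+1}\E G_n . \]
The variables $G_n^{x_{n+1}}$ and $G_n^{x_{n+1},s}$ do not depend on the data in
$\T_{n+1}$, whereas $\Sigma_{n+1}$ depends only on these data. Taking
expectations in \eqref{e:G} and differentiating, we find
\[ \partial_{n+1}\E G_n=\eps\int_0^tD(s)\,\E\,\nabla_{x_{n+1},s}G_n\,ds+a_{n+1}. \]
By \eqref{e:path}, \eqref{e:russo} and \eqref{e:holder} with
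$Y=\int_0^t|\zeta_v|dv$, we have $b^na_n\to0$ for fixed $t$. Iteration therefore
yields \eqref{e:ren}, with
\[ S(t)=\sum_{n\ge0}b^n\int_0^t\E\,\nabla^\dag_{x_n,s}G_n\,ds,\qquad
K(t,s)=b\eps\sum_{n\ge0}b^n\,\E\,\nabla_{x_{n+1},s}G_n . \]
The next step shows that these series converge absolutely.

\emph{Step 3: the estimates.} Both differences in the $n$th terms come from
inserting a leak or an input at $(x_n,s)$. By ($*$), they vanish unless
$x_n\in\zeta_{t-s}$. By \eqref{e:path}, \eqref{e:holder} and Lemma~\ref{l:back},
their means are at most $4(8/z)^{9n/8}e^{-\kappa(t-s)}$ in absolute value. After
multiplication by $b^n$, the sum over $n\ge1$ is at most
$\delta e^{-\kappa(t-s)}$.

For $n=0$, let $B$ be the event that $o$ has a relevant ring, or has a ring
between its last basic leak (time $0$ if there is none) and $t$. Then
$\P(B)\le2/z+\eps/g_0$. Outside $B$, suppressing the rings of $o$ changes neither
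$f$ nor its modified versions. So replacing $f$ by $f^o$ changes each of the two
means by at most
\[ 2\,\P(B,\ o\in\zeta_{t-s})\le2\,\P(B)^{1/2}e^{-2\kappa(t-s)} . \]
Finally $b\eps=1-\eps$. The bound for $K$ follows, and integration in $s$ gives
the bound for $S$.
\end{proof}

\section{Proof of Theorem \ref{th:1}}\label{s:proof}
The estimates above allow $K$ to be negative at long lags, and they give no bound
on $D$ that is uniform in time. To determine the sign of $D$, we show that it
cannot decrease fast enough for those lags to matter.

\begin{prop}\label{p:pos}
There is $\eta\in(0,u_*/2)$ such that, for every $T_0$ and all $\Delta$ large
enough depending on $T_0$, the following holds. If $|g-g_*|\le\eta$, and
$|\rho(s)-u_*|\le\eta$ whenever $T_0\le s\le\bar t$, then $D\ge0$ on
$[0,\bar t\,]$.
\end{prop}

\begin{proof}
\emph{Step 1: the limiting kernel.} Let $P_a$ be a Poisson variable of mean $a$,
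and put
\[ k_*(v)=\int_v^\infty g_*e^{-g_*\ell}\,
\E\bigl[\varphi(P_{u_*\ell}+1)-\varphi(P_{u_*\ell})\bigr]\,d\ell . \]
This function is positive and decreasing. Since
$F(u/g_*)=\int_0^\infty g_*e^{-g_*\ell}\,\E\varphi(P_{u\ell})\,d\ell$,
differentiation at $u=u_*$ gives
\[ \int_0^\infty k_*(v)\,dv=F'(s_*)/g_*=1 . \]
The last equality holds because $s_*$ maximizes $F(s)/s$. We can therefore choose
$L\ge2$ and $\alpha\in(0,1)$ such that $k=\alpha k_*$ satisfies
\begin{equation}\label{e:norm}
\int_0^Lk(v)e^{\kappa v/2}\,dv=1 .
\end{equation}

When the rings of $o$ are suppressed, its children emit independent spike trains.
Each has mean density $\eps\rho$ and is contained in a Poisson process of rate
$\eps$. On an interval of fixed length $L'$, the superposition of $b$ or $b-1$ of
these trains is thus within total variation distance $O(\eps)$ of a Poisson
process of intensity $\rho$.

In $\hat K(t,t-v)$, condition on the time $t-\ell$ of the last leak of $o$, and
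keep only $v\le\ell\le L'$. Choose $L'>L$ large, then
$\eta<\min\{u_*/2,\,g_*-g_0\}$ small, then $\Delta$ large. Since
$k_*-k\ge(1-\alpha)k_*(L)>0$ on $[0,L]$, we obtain, with $T_1=T_0+L'$,
\begin{equation}\label{e:Klow}
\hat K(t,t-v)\ge k(v)\qquad\text{for }0\le v\le L,\quad T_1\le t\le\bar t .
\end{equation}

\emph{Step 2: the source.} From now on, constants may depend on $T_1$ but not on
$\Delta$ or $\bar t$. Let $t\le T_1$. With probability at least $e^{-3T_1}$, the
root has no leak and no input in $[0,t]$. On this event
$\nabla^\dag_{o,s}f^o=1$ for all $s$.

Now let $T_1\le t\le\bar t$. With probability bounded below, the root has no leak
in $[t-2,t]$, at least $m$ inputs in $[t-2,t-1]$, and none in $[t-1,t]$. On this
event $\nabla^\dag_{o,s}f^o=1$ for $s\in[t-1,t]$. Hence, for large $\Delta$,
\[ c\min\{t,1\}\le S(t)\le C\min\{t,1\}\qquad\text{for }t\le\bar t . \]

For $t\le\min\{T_1,\bar t\}$, Gronwall's lemma gives $|D(t)|\le C\min\{t,1\}$.
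Write \eqref{e:ren} as $D=\tilde S+\int\hat KD$, where
$\tilde S=S+\int(K-\hat K)D$. Then $\tilde S(t)\ge(c-C\delta)\min\{t,1\}$. As
$\hat K\ge0$, iteration shows that $D(t)>0$ for $0<t\le\min\{T_1,\bar t\}$.

\emph{Step 3: later times.} For $T_1\le t\le\bar t$, define
\[ V(t)=\int_0^Lw(v)D(t-v)\,dv,\qquad
w(v)=\int_v^Lk(v')e^{\kappa(v'-v)/2}\,dv' . \]
By \eqref{e:norm}, $w$ decreases from $w(0)=1$ to $w(L)=0$, and
$w'=-k-\kappa w/2$. Therefore
\begin{equation}\label{e:V}
V'(t)=D(t)-\int_0^Lk(v)D(t-v)\,dv-\frac\kappa2V(t).
\end{equation}

Suppose that $D\ge0$ on $[0,t]$ and that $e^{3\kappa s/4}V(s)$ is nondecreasing
on $[T_1,t]$. This is true for $t=T_1$. We have $\int_{s-1}^sD\le V(s)/w(1)$ for
$T_1\le s\le t$. Cutting the past into unit intervals, we get
\[ \int_0^te^{-\kappa(t-s)}D(s)\,ds\le
C+\frac{V(t)}{w(1)}\sum_{j\ge0}e^{-\kappa j/4}\le C\bigl(1+V(t)\bigr). \]
By Proposition~\ref{p:ren} and \eqref{e:Klow}, for large $\Delta$,
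\[ D(t)-\int_0^Lk(v)D(t-v)\,dv\ge c-C\delta\bigl(1+V(t)\bigr)>-C\delta V(t). \]
The integral on the left is at least $k(L)V(t)$. Take $\Delta$ so large that
$C\delta<\min\{k(L),\kappa/4\}$. Then $D(t)>0$, and \eqref{e:V} gives
$V'(t)>-3\kappa V(t)/4$. Both inequalities are strict, and $D$ and $V'$ are
continuous. So the two suppositions extend beyond $t$, and hence up to $\bar t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Take $\eta$ from Proposition~\ref{p:pos}. Apply Proposition~\ref{p:mf} with
$\eta/4$ to obtain $\eta'$, $T_0$ and $g_c$. Values $g\le g_*-\eta'$ are active
and values $g>g_c$ are silent. We must show that every $g$ in
$\Gamma=[g_*-\eta',g_c]$ is active.

We indicate $g$ by a subscript. By Proposition~\ref{p:mf}(c) and \eqref{e:close},
for large $\Delta$ and all $t\ge T_0$,
\[ \rho_g(t)\le u_*+\eta/2\quad(g\in\Gamma),\qquad \rho_{g_c}(t)\ge u_*-\eta/2 . \]
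Let $\tau\ge T_0$ be the infimum of the times $t\ge T_0$ at which
$\rho_g(t)<u_*-\eta$ for some $g\in\Gamma$. For $t<\tau$,
Proposition~\ref{p:pos} shows that $g\mapsto\rho_g(t)$ is nonincreasing on
$\Gamma$.

If $\tau$ were finite, continuity would give
$\rho_g(\tau)\ge\rho_{g_c}(\tau)\ge u_*-\eta/2$ for all $g\in\Gamma$. Since
$\rho_g'\ge-3$, this contradicts the definition of $\tau$. Thus $\tau=\infty$. By
\eqref{e:close} and \eqref{e:basic}, every $g\in\Gamma$ is active.

So the first assertion holds with $\gamma_c=\Delta g_c$. The two limits follow
from parts (b) and (c) of Proposition~\ref{p:mf}, in which $\eta$ is arbitrary.
\end{proof}

\section{Discussion of thresholds of arbitrary size}\label{s:large}
We return to the original time scale and to a general Cayley graph. We take
$\varphi(k)=1_{\{k\ge\theta\}}$, with potentials capped at $\theta$. A spike
removes $\theta$ units of potential and creates at most $\Delta$, so
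\[ (\E X_o)'\le(\Delta-\theta)r-\gamma\,\E X_o . \]
Hence every $\gamma>0$ is silent if $\theta\ge\Delta$, and the upper bound on
$\theta$ for trees in Theorem~\ref{th:2} cannot be improved.

Case (ii) of Theorem~\ref{th:2} follows from Lemma~\ref{l:dich} and the next two
lemmas.

\begin{lem}
Let $\theta>\Lambda$ and $\gamma_0>0$. There is $p>0$ such that, for every
$\gamma\ge\gamma_0$, the system is silent as soon as $q_1(t)<p$ for some $t$.
\end{lem}

\begin{proof}
Put $C=4\theta^2/(\theta-\Lambda)^2$ and $T=4(1+\Delta C)/\gamma_0$. Let $U_i$ be
the number of spikes of $i$ in $(t,t+T]$. Each spike consumes $\theta$ units, so
\[ \theta U\le X(t)+AU . \]
We have $\P(U_o\ne0)\le Te^{\Delta T}q_1(t)$. If $q_1(t)<p$ and $p$ is small,
\eqref{e:sparse} therefore gives $\|AU\|\le\frac12(\theta+\Lambda)\|U\|$. Since
$\|X(t)\|^2\le\theta^2q_1(t)$ and $U_o$ is an integer,
\[ \int_t^{t+T}r=\E U_o\le\|U\|^2\le Cq_1(t). \]
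Integrating $q_1'\le\Delta r-\gamma q_1$, we get
$\gamma_0\int_t^{t+T}q_1\le(1+\Delta C)q_1(t)$. So $q_1(s)\le q_1(t)/2$ for some
$s\in[t+T/2,t+T]$. Moreover $q_1\le e^{\Delta T}q_1(t)$ on $[t,t+T]$. Iteration
gives exponential decay.
\end{proof}

The next proof orders the neurons by their last spike, as is done for chip-firing
games by \citet{BLS}.

\begin{lem}
In case (ii) of Theorem~\ref{th:2}, all sufficiently small leak rates are active.
\end{lem}

\begin{proof}
Put $h=\Delta-\theta+1$. There are $p_0\in(0,1)$ and $d_0<\min\{\Delta,2h\}$ such
that each random set $W$ used below satisfies
\begin{equation}\label{e:deg}
\E\bigl[1_W(o)(A1_W)(o)\bigr]\le d_0\,\P(o\in W)
\qquad\text{if }\P(o\in W)\le p_0 .
\end{equation}
If $\Lambda<\theta<\Delta+1-\Lambda/2$, this follows from \eqref{e:set}.

On the tree, our sets are functions of i.i.d.\ data that commute with all
automorphisms. For such a set, the Shannon entropies $H_e$ and $H_v$ of $1_W$ on
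an edge and on a vertex satisfy $\frac\Delta2H_e\ge(\Delta-1)H_v$
\citep{Bowen,BS}. Let $W$ have density $p$, and let it contain both ends of a
given edge with probability $ap$. Uniformly in $a$,
\[ H_v=p\log(1/p)+O(p),\qquad H_e=(2-a)\,p\log(1/p)+O(p). \]
So $\Delta a\le2+o(1)$ as $p\to0$, and we may take $d_0=5/2$.

Give the neurons fictitious spikes at i.i.d.\ uniform times in $[-1,0]$. These
have no effect on the dynamics, and serve only to give every neuron a last spike.
Call a neuron \emph{depleted} if it has leaked since its last spike. Put
\[ c=1-\frac{d_0}{2h},\qquad p_1=\frac{p_0}2,\qquad \sigma=\frac{cp_1}4,\qquad
T=\frac4c . \]

\emph{Step 1: most neurons spike.} Suppose that the density of depleted neurons
is at most $\sigma$ during $[t,t+T]$. At time $t$, let $W$ be the set of neurons
whose last spike time lies below the $p_1$-quantile of its law. This law has no
atoms, so $W$ has density $p_1$. Let $W_s$ consist of the members of $W$ that do
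not spike in $(t,s]$, and let $p(s)$ be its density.

A neuron that is below threshold and not depleted has received fewer than
$\theta$ inputs since a real spike. So it has at least $h$ neighbors whose last
spike is older than its own. If it belongs to $W_s$, so do these neighbors. Each
edge is counted from at most one of its ends. By translation invariance and
\eqref{e:deg}, such members of $W_s$ have density at most $d_0p(s)/(2h)$. Hence
$p'\le-cp+\sigma$, and $p(t+T)\le p_1/2$.

Divide time into \emph{rounds} of length $M\ge\lceil2/p_1\rceil T$. Consider a
round in which the density of depleted neurons stays at most $\sigma$. While the
neurons that have not yet spiked in this round have density above $p_1$, they
include $W$, so their density drops by at least $p_1/2$ in time $T$. Hence a
given neuron spikes in the round with probability at least $1-p_1$.

\emph{Step 2: depleted neurons recover.} Put $n_j=(\theta+1)^j$. For an integer
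$j_0$, consider a period of $N=2n_{j_0}$ rounds. Assume that
$\gamma NM\le\sigma/4$, and that the density of depleted neurons is at most
$\sigma/2$ when the period starts. It then stays below $\sigma$, and Step 1
applies to every round of the period.

Let $Z_j$ be the set of neurons that spike in fewer than $n_j$ of these rounds.
By Markov's inequality, $\P(o\in Z_j)\le2p_1=p_0$ for $j\le j_0$.

Call a neuron \emph{regular} if it has no leak in the period and has a ring in
each round. Suppose that a neighbor of a regular neuron $i$ spikes in $\theta+1$
different rounds. Then $i$ spikes between the start of the first of these rounds
and the end of the last. Indeed, it would otherwise be at threshold throughout
the last one, in which it has a ring.

So a regular member of $Z_j$ lies in $Z_{j+1}$ together with all its neighbors.
By \eqref{e:deg}, for $j<j_0$,
\[ \P(o\in Z_j)\le\frac{d_0}{\Delta}\,\P(o\in Z_{j+1})+N(e^{-M}+\gamma M). \]
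Choose $j_0$ large, then $M$ large, then $\gamma$ small, so that
$\P(o\in Z_0)\le\sigma/4$.

A neuron that is depleted at the end of the period either lies in $Z_0$ or has
leaked during the period. The density of such neurons is again at most
$\sigma/2$. No neuron is depleted at time $0$, so the argument applies to all
successive periods. Hence the integral of $r$ over each round is at least
$1-p_1$. Together with $r'\ge-(1+\gamma)r$, this gives $\inf r>0$.
\end{proof}

Case (iii) follows from Lemma~\ref{l:dich} and our last lemma, which completes
the proof of Theorem~\ref{th:2}.

\begin{lem}
Let $2\le\theta\le\Lambda$ and $\gamma_1=\Delta/(6400\,\theta)$, and let
$\lambda$ be smaller than a suitable absolute constant. Then every
$\gamma\le\gamma_1$ is active. Moreover there is $p>0$ such that, for every
$\gamma\ge\gamma_1$, the system is silent as soon as $q_1(t)<p$ for some $t$.
\end{lem}

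\begin{proof}
Let $\gamma\le\gamma_1$ and $T=400\,\theta/\Delta\le400\lambda$. For small
$\lambda$ we have $(1+\gamma)T\le1/8$. Suppose that $r(t)\ge1/2$. Then $r\ge1/4$
on $[t,t+T]$, so the number of inputs to $o$ in this interval has mean at least
$100\,\theta$.

This number is the sum of $\int_t^{t+T}(A\varphi(X(s)))_o\,ds$ and a martingale
increment of variance at most $\Delta T$. By Lemma~\ref{l:spec}, its standard
deviation is at most $\Lambda T+\sqrt{\Delta T}\le40\,\theta$. So it is at least
$\theta$ with probability at least $3/4$. The origin has a ring or a leak in the
interval with probability at most $1/8$. Hence $r(t+T)\ge1/2$, and by induction
$r\ge1/4$ at all times.

Now let $\gamma\ge\gamma_1$. Put $\mu_1=\E X_o$ and $\mu_2=\E X_o(X_o-1)$. Then
$r\le2\mu_2/\theta^2$, and by \eqref{e:sparse},
\[ \mu_1'\le\Delta r-\gamma\mu_1,\qquad
\mu_2'\le2\sqrt{\mu_1+\mu_2}\;\Delta(\lambda+\sqrt r)\sqrt r-\gamma\mu_2 . \]
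Put $a=1/25600$ and $H=\mu_2+a\mu_1$. We have $a\Delta r\le\gamma_1\mu_2/4$ and
$\mu_1+\mu_2\le H/a$. Therefore
\[ H'\le-\tfrac34\gamma H+C\gamma_1(\lambda+\sqrt r)H \]
with an absolute constant $C$. Since $r\le H\le\theta^2q_1$, we can choose
$\lambda$ and then $p$ so small that $q_1(t)<p$ implies $H'\le-\gamma H/2$ from
time $t$ on.
\end{proof}

\end{document}
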